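\documentclass[11pt,a4paper]{article}
\usepackage{times}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Global optimization with known local Lipschitz constants:\\
near-optimal search in the plane and a square-root law\\ in higher dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Global optimization over a hyperinterval in $\mathbb{R}^n$ is studied
when a bound $L(x)$ on the local Lipschitz constant is known at every
point and only function evaluations (trials) are counted. Let $N^*$ be
the least number of trials that, placed with full knowledge of the
objective, bound its minimum from below within $\varepsilon$. Let
$\Lambda$ be the global constant times the diameter of the domain,
divided by a tolerance $\delta$. A deterministic method is proposed
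that, for every bounded Borel $L$, obtains a bound within
$\varepsilon+\delta$ after $O(N^*\log^3\Lambda)$ trials if $n=2$, and
after $O(\sqrt{N^*\Lambda^n}\log^2\Lambda)$ trials for any fixed $n$.
If the constants are overestimated by a factor $r>1$, the same trials
contain a point with certified error below
$(\varepsilon+\delta)r/(r-1)$. For $n\ge3$ and $\delta=\varepsilon$ the
square-root estimate is optimal in the worst case up to its logarithmic
factor, even among randomized methods. For $n=2$ one logarithm is
unavoidable. Diagonal methods using valid local constants can need order
$\Lambda^n$ trials when $N^*=1$.
\end{abstract}

\section{Introduction}\label{sec:1}

A single Lipschitz constant is usually a poor description of a
multiextremal function, and local tuning \cite{Ser,KPS,DAg} replaces it
by constants that vary over the search domain. The corresponding global
optimization (GO) problem is to find
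\begin{equation}\label{prob}
 f^*=\min_{x\in D}f(x),\qquad D=[a,b]\subset\mathbb{R}^n,
\end{equation}
where the values of $f$ are obtained by expensive \emph{trials} and
\begin{equation}\label{lip}
 |f(x')-f(x'')|\le\int_{[x',x'']}L\,ds,\qquad x',x''\in D.
\end{equation}
Here $L:D\to[0,\bar L]$ is a Borel function, the \emph{field} of local
constants, and the integral is taken along the segment with respect to
arc length. The class of functions satisfying (\ref{lip}) is denoted by
$\F(L)$. A field is \emph{piecewise constant} if it equals $K_i$ on the
cells $D_i=[a_i,b_i]$ of a finite partition, the smallest value being
taken on common faces. In this case (\ref{lip}) says that $K_i$ is a
Lipschitz constant of $f$ over $D_i$.

Diagonal methods \cite{Pin} extend the univariate algorithm of Piyavskii
\cite{Piy} to $n$ variables. They give every cell the characteristic
\begin{equation}\label{diag}
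 R_i=0.5\,\bigl(K_i\|a_i-b_i\|-f(a_i)-f(b_i)\bigr),
\end{equation}
treat $-R_i$ as a lower estimate of $f$ over $D_i$, and subdivide a cell
with the largest $R_i$. Kvasov, Pizzuti and Sergeyev \cite{KPS} put
local estimates $K_i$ into this scheme, gave conditions for convergence,
and observed large savings with two partition strategies. Their work
raises two questions. How much can local constants save at best? Is a
partition into cells able to collect this saving?

To separate these questions from the estimation of the constants, we
suppose that $L$ is known. Some prior information is needed for any
guarantee \cite{SB}, and lower bounds proved for a known field hold all
the more for methods that have to estimate it. Let $\rho(x,y)$ be the
infimum of $\int L\,ds$ over polygonal lines in $D$ from $x$ to $y$.
Then $\F(L)$ consists of the functions that are $1$-Lipschitz for the
pseudometric $\rho$. A finite set $S$ of trial points gives
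\[
 F_S(y)=\max_{x\in S}\{f(x)-\rho(x,y)\},\qquad
 \varphi(S)=\min_{y\in D}F_S(y).
\]
The minorant $F_S$ belongs to $\F(L)$ and agrees with $f$ on $S$, so
$\varphi(S)$ is the best lower bound for $f^*$ that the trials justify.
We say that $S$ \emph{reaches accuracy} $\varepsilon$ if
$\varphi(S)\ge f^*-\varepsilon$, and write $N^*(f,\varepsilon)$ for the
least size of such a set. No method can certify that one of its trial
points is $\varepsilon$-optimal with fewer trials.

For $n=1$, Hansen, Jaumard and Lu \cite{HJL} proved that Piyavskii's
algorithm needs at most $4N^*+1$ trials. This covers local constants as
well, because the change of variable $x\mapsto\int_a^xL\,ds$ makes the
field constant. For $n\ge2$ no such change of variable exists in
general. When $L$ is constant and exceeds the true constant of $f$ by a
fixed factor, Bachoc, Cesari and Gerchinovitz \cite{BCG} showed that a
partition method is optimal on every instance up to a logarithm, and
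Zhao \cite{Zhao} removed the logarithm. Their proofs compare volumes of
balls in a normed space. Estimates for general metric spaces, such as
those of \cite{KSU}, are expressed through covering numbers of sets of
nearly optimal points, which can be much larger than $N^*$. To our
knowledge, no estimate in terms of $N^*$ was available for general
fields in more than one variable.

In this paper both questions are answered, in the worst case over fields
and up to logarithmic factors. Put
\[
 \Delta=\bar L\,\|b-a\|,\qquad \Lambda=\Delta/\delta,
\]
where $0<\delta\le\Delta/2$ is a tolerance. A uniform grid reaches
accuracy $\delta$ with order $\Lambda^n$ trials. The new method knows
neither $\varepsilon$ nor $N^*=N^*(f,\varepsilon)$, and it reaches
accuracy $\varepsilon+\delta$ with the following numbers of trials.
\begin{description}
\item -- For $n=2$ it needs $O(N^*\log^3\Lambda)$ trials, however
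irregular the field is. A factor $\log\Lambda$ cannot be avoided.
\item -- For fixed $n\ge3$ it needs
$O(\sqrt{N^*\Lambda^n}\log^2\Lambda)$ trials. For $\delta=\varepsilon$,
the geometric mean $\sqrt{N^*\Lambda^n}$ of the best set and the uniform
grid cannot be improved in the worst case by any method.
\end{description}
Thus the univariate theory extends to the plane and stops there.
Diagonal methods with valid constants can be as slow as the uniform grid
even when $n=2$ and $N^*=1$.

The central step is a geometric lemma which finds a trial that is useful
whatever its result. Several tools are borrowed. Measuring progress by
an entropy plus the logarithm of the number of uncovered points follows
the ``learn or cover'' analysis of Gupta, Kehne and Levin \cite{GKL},
and the entropy inequality is due to Csisz\'ar \cite{Csi}. The planar
argument uses the sampling technique of Clarkson and Shor \cite{CS} and
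the contraction of shortest paths to a minor, familiar from ball
coverings of planar graphs \cite{CEV}. The lower bound for $n\ge3$
exploits the large complete minors of multidimensional grids (see
\cite{Wood}).

\section{The new algorithm with known local constants}\label{sec:2}

Set $\eta=\delta/11$ and $J=\lceil\Delta/\eta\rceil$, so that
$22\le J\le12\Lambda$. Divide each edge of $D$ into $J$ equal parts, and
let $G$ be the set of centres of the resulting $M=J^n$ cells. Every
point of $D$ is within $\rho$-distance $\eta$ of $G$. All trials will be
executed in $G$, and $S$ denotes the current set of trial points.

The first trial is executed at any point of $G$; let $z_0$ be its
result. The numbers $z_0+j\eta$ with integer $|j|\le J$ are called
\emph{levels}. A \emph{cone} is a pair $\sigma=(c,t)$ consisting of a
point $c\in G$ and a level $t$. It defines the function
\[
 \sigma(x)=t-\rho(c,x)
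\]
and represents the conjecture that $f(c)\ge t$. A cone is
\emph{admissible} if $\sigma(x)\le f(x)$ for all $x\in S$.

The method works in \emph{rounds} with $k=1,2,4,\ldots$, where $k$ is a
guess at $N^*$. A round consists of the following steps.

\begin{description}
\item {\bf Step 1.} Set $\lambda^-=z_0-J\eta$ and $\lambda^+=z_0$.

\item {\bf Step 2.} If $\lambda^+-\lambda^-=\eta$, report
\[
 \underline f=\lambda^--\eta,\qquad z^*=\min_{x\in S}f(x),
\]
and end the round. Otherwise choose a level $\lambda$ nearest to
$(\lambda^-+\lambda^+)/2$. Steps 3--6, repeated until Step 2 is entered
again, form the \emph{test} of $\lambda$.

\item {\bf Step 3.} Put $Y=\{y\in G:F_S(y)<\lambda\}$. If $Y$ is empty,
set $\lambda^-=\lambda$ and go to Step 2.

\item {\bf Step 4.} Let $P$ be the set of probability distributions $p$
on the admissible cones such that
\begin{equation}\label{cover}
 p\{\sigma:\sigma(y)\ge\lambda+6\eta\}\ge1/k\qquad\mbox{for all }y\in G.
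\end{equation}
If $P$ is empty, set $\lambda^+=\lambda$ and go to Step 2. Otherwise let
$p\in P$ maximize the entropy
$\mathcal H(p)=-\sum_\sigma p_\sigma\ln p_\sigma$, and let $q$ be the
uniform distribution on $Y$.

\item {\bf Step 5.} Give each $x\in G$ the characteristic
\begin{equation}\label{char}
 R(x)=\max_{\tau\in\mathbb{R}}\,\min\bigl\{\,p\{\sigma:\sigma(x)\ge\tau\},\;
 q\{y:\lambda+\rho(x,y)\le\tau\}\bigr\}.
\end{equation}

\item {\bf Step 6.} Execute a trial at a point with the largest
characteristic, add it to $S$, and go to Step 3.
\end{description}

The search can be stopped after any round in which $z^*-\underline f$ is
small enough. In the analysis we let it continue.

The meaning of (\ref{char}) is as follows. Let $\tau$ attain the
maximum. If $f(x)\ge\tau$, the trial removes a fraction at least $R(x)$
of the set $Y$. If $f(x)<\tau$, it refutes cones of total probability at
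least $R(x)$. In contrast to (\ref{diag}), this rule does not favour
points where $f$ may be small. It often prefers a high point from which
many low regions can be reached cheaply in the pseudometric $\rho$.

The distances $\rho$ are determined by $L$ and cost no trials. The
auxiliary computations involve the whole grid, and their cost is not
counted here. Everything depends on the existence of a point with a
large characteristic.

\begin{lemma}\label{l1}
Whenever Step 5 is executed, $\kappa=\max_{x\in G}R(x)$ satisfies
\begin{equation}\label{k1}
 2\kappa+M\kappa^2\ge1/k.
\end{equation}
If $n=2$, then also
\begin{equation}\label{k2}
 \kappa\ge\frac1{32\,k\,\ell},\qquad \ell=3+\log_2J.
\end{equation}
\end{lemma}

\noindent{\bf Proof.} We may suppose that $\kappa<1$. For $x\in D$
define
\[
 h(x)=\max\bigl\{\tau:\;p\{\sigma:\sigma(x)\ge\tau\}>\kappa\bigr\}.
\]
Every cone satisfies $\sigma(x)-\sigma(x')\le\rho(x,x')$, and therefore
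\begin{equation}\label{hlip}
 h(x)-h(x')\le\rho(x,x').
\end{equation}
The definition of $h$, and the inequality $R(x)\le\kappa$ used with
$\tau=h(x)$, give
\begin{align}
 p\{\sigma:\sigma(x)>h(x)\}&\le\kappa,\qquad x\in D,\label{A}\\
 q\{y:\lambda+\rho(x,y)\le h(x)\}&\le\kappa,\qquad x\in G.\label{B}
\end{align}
Let $E$ be the set of pairs $(\sigma,y)$ with $y\in Y$ and
$\sigma(y)\ge\lambda+6\eta$. By (\ref{cover}), $(p\times q)(E)\ge1/k$.
For each such pair, with $\sigma=(c,t)$, fix a polygonal line from $c$
to $y$ along which $\int L\,ds\le\rho(c,y)+\eta$.

\smallskip
\emph{Arbitrary dimension.} On the line chosen for $(\sigma,y)$ the
continuous functions
\[
 u(x)=\sigma(x)-h(x),\qquad v(x)=h(x)-\lambda-\rho(x,y)
\]
satisfy $u+v\ge5\eta$. If $u(c)\le5\eta/2$, then $v(c)>0$, and by
(\ref{B}) such pairs have measure at most $\kappa$. If
$u(y)\ge5\eta/2$, then (\ref{A}) gives the same bound. In the remaining
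case the line contains a point at which $u=5\eta/2\le v$. Passing to a
nearest point of $G$ changes $u$ and $v$ by at most $2\eta$, so both are
positive there. By (\ref{A}) and (\ref{B}), each of the $M$ points of
$G$ plays this role for pairs of measure at most $\kappa^2$. This proves
(\ref{k1}). In particular, $\kappa>0$.

\smallskip
\emph{The plane.} Subdivide the chosen lines at their corners, at their
crossings and at the points of $G$. Their union, together with $G$,
becomes a finite plane graph $\Gamma$. Give each edge the length
$\int L\,ds$, and let $d$ be the shortest path distance in $\Gamma$.
Then $d\ge\rho$, and $d(c,y)\le\rho(c,y)+\eta$ for the pairs in $E$.
Define the \emph{scores} of a cone and of a point $y\in Y$ at a vertex
$x$ by
\[
 u_\sigma(x)=t-d(c,x)-h(x),\qquad
 v_y(x)=h(x)-\lambda-2\eta-d(x,y).
\]
From (\ref{A}), and from (\ref{B}) at a point of $G$ nearest to $x$, we
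obtain
\begin{equation}\label{ply}
 p\{\sigma:u_\sigma(x)>0\}\le\kappa,\qquad
 q\{y:v_y(x)>0\}\le\kappa
\end{equation}
at every vertex $x$.

For $e=(\sigma,y)\in E$ fix a shortest path in $\Gamma$ from $c$ to $y$.
Along it the sum
\[
 u_\sigma+v_y=t-\lambda-2\eta-d(c,y)
\]
is constant and at least $3\eta$. If $x$ precedes $x'$ on the path, then
(\ref{hlip}) gives
\[
 0\le u_\sigma(x)-u_\sigma(x')=d(x,x')-h(x)+h(x')\le2\Delta+\eta .
\]
So $u_\sigma$ does not increase along the path and $v_y$ does not
decrease. Call the vertices with $u_\sigma\ge v_y$ the \emph{first part}
of the path and the others the \emph{second part}. Either part may be
empty.

On the first part $u_\sigma\ge3\eta/2$, so its largest value there is at
most $2J$ times its smallest. The first part can therefore be cut into
at most $\ell-1$ consecutive pieces, on each of which the largest value
of $u_\sigma$ is less than twice the smallest. Cut the second part in
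the same way, using $v_y$.

Call a cone or a point of $Y$ a \emph{rival} of $e$ if at some vertex of
the path its score is at least $\max\{u_\sigma,v_y\}$. We claim that
\begin{equation}\label{rivals}
 p\{\mbox{rival cones}\}\le\ell\kappa,\qquad
 q\{\mbox{rival points}\}\le\ell\kappa.
\end{equation}
There are four cases, according to the type of the rival and the part
containing the vertex $x$ at which the inequality holds.

(a) A cone $\sigma'$, with $x$ in the first part. By the triangle
inequality, $u_{\sigma'}-u_\sigma$ does not decrease along the path.
Hence $u_{\sigma'}>0$ at the last vertex of the first part.

(b) A point $y'$, with $x$ in the first part. Let $x'$ be the first
vertex of the piece containing $x$. Since
$d(c,x)=d(c,x')+d(x',x)$ and $d(x',y')\le d(x',x)+d(x,y')$,
\[
 u_\sigma(x')+v_{y'}(x')\ge u_\sigma(x)+v_{y'}(x)\ge2u_\sigma(x)>u_\sigma(x').
\]
Hence $v_{y'}(x')>0$.

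(c) A point $y'$, with $x$ in the second part. The difference
$v_{y'}-v_y$ does not increase along the path. Hence $v_{y'}>0$ at the
first vertex of the second part.

(d) A cone $\sigma'$, with $x$ in the second part. If $x'$ is the last
vertex of the piece containing $x$, then as in (b)
\[
 u_{\sigma'}(x')+v_y(x')\ge u_{\sigma'}(x)+v_y(x)\ge2v_y(x)>v_y(x').
\]
Hence $u_{\sigma'}(x')>0$.

Thus every rival cone has a positive score at one of at most $\ell$
vertices determined by $e$, and the same is true of rival points. Now
(\ref{rivals}) follows from (\ref{ply}).

Put $m=1+\lfloor1/(4\ell\kappa)\rfloor$. Draw independently cones
$\sigma_1,\ldots,\sigma_m$ from $p$ and points $y_1,\ldots,y_m$ from
$q$, and regard them as $2m$ distinct items even if some coincide. Call
$(i,j)$ \emph{good} if $(\sigma_i,y_j)\in E$ and none of the other
$2m-2$ items is a rival of this pair. By (\ref{rivals}), the expected
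number of good pairs is at least
\begin{equation}\label{good}
 \frac{m^2}{k}\bigl(1-2(m-1)\ell\kappa\bigr)\ge\frac{m^2}{2k}.
\end{equation}

For every good pair, assign the first part of its path to $\sigma_i$ and
the second part to $y_j$. A vertex can be assigned only to an item that
has the highest score there. Moreover, this item is the only such cone,
or, if no cone has the highest score, the only such point. So no vertex
is assigned to two items.

Attach to $\Gamma$ a new pendant vertex for each item, at $c$ for a cone
and at $y$ for a point, and assign it to that item. The graph remains
planar. The sets assigned to the items are disjoint and connected, and
the two sets of a good pair are joined by an edge. The good pairs
therefore form a minor of a planar graph. This minor is simple,
bipartite and has $2m$ vertices, so it has at most $4m$ edges.
Comparison with (\ref{good}) gives $m\le8k$. Since
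$m>1/(4\ell\kappa)$, we obtain (\ref{k2}). $\Box$

\medskip
The next lemma turns this estimate into a count of trials.

\begin{lemma}\label{l2}
If the largest characteristic is at least $\kappa_0>0$ throughout a
test, then the test makes at most
$1+\kappa_0^{-1}\ln\bigl((2J+1)M^2\bigr)$ trials. No point is ever tried
twice.
\end{lemma}

\noindent{\bf Proof.} The quantity $\mathcal H(p)+\ln|Y|$ lies between
$0$ and $\ln((2J+1)M^2)$. During a test the sets $P$ and $Y$ can only
shrink, so neither term increases. Consider a trial at $x$ that is not
the last of the test, and let $\tau$ attain the maximum in (\ref{char}).

If $f(x)\ge\tau$, then $\ln|Y|$ decreases by at least
$-\ln(1-\kappa_0)\ge\kappa_0$.

If $f(x)<\tau$, the next distribution $p'$ is supported on a set $Q$ of
cones with $p(Q)\le1-\kappa_0$. The segment from $p$ to $p'$ lies in the
old set $P$, so the derivative of $\mathcal H$ at $p$ along this segment
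is not positive. It follows that $p'$ vanishes wherever $p$ does, and
that $\mathcal H(p)\ge-\sum p'_\sigma\ln p_\sigma$. By Jensen's
inequality,
\[
 \mathcal H(p)-\mathcal H(p')\ge\sum_\sigma p'_\sigma\ln\frac{p'_\sigma}{p_\sigma}
 \ge-\ln p(Q)\ge\kappa_0 .
\]
This proves the first assertion.

If $x\in S$, the first probability in (\ref{char}) vanishes for
$\tau>f(x)$ and the second for $\tau\le f(x)$. Thus $R(x)=0$, whereas
the largest characteristic is positive by (\ref{k1}). $\Box$

\begin{theorem}\label{t1}
Let $L:D\to[0,\bar L]$ be a Borel function, $f\in\F(L)$,
$0<\delta\le\Delta/2$ and $\varepsilon\ge0$, and suppose that
$N^*=N^*(f,\varepsilon)$ is finite. Every value reported by the method
satisfies $\underline f\le\varphi(S)\le f^*$. A value
$\underline f>f^*-\varepsilon-\delta$ is reported after at most
\[
 C\,N^*\log^3\Lambda\quad\mbox{trials if }n=2,\qquad
 C_n\sqrt{N^*\Lambda^n}\,\log^2\Lambda\quad\mbox{trials for any }n.
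\]
Here $C$ is absolute and $C_n$ depends only on $n$.
\end{theorem}

\noindent{\bf Proof.} We always have $F_S\ge\lambda^-$ on $G$. In Step 1
this follows from the first trial, and later from Step 3. Hence
$\varphi(S)\ge\lambda^--\eta$.

Consider the first round with $k\ge N^*$, and let $S^*$ be a set of
$N^*$ points reaching accuracy $\varepsilon$. For $x\in S^*$ take a
nearest point $c\in G$ and the largest level $t\le f(c)$. The cone
$\sigma=(c,t)$ lies below $f$, so it is always admissible, and
\[
 \sigma(y)\ge f(x)-\rho(x,y)-3\eta,\qquad y\in D.
\]
If $\lambda+9\eta\le f^*-\varepsilon$, the uniform distribution on these
cones satisfies (\ref{cover}), and $P$ is never empty during the test of
$\lambda$. Since also $z_0\ge f^*$, the inequality
$\lambda^++9\eta>f^*-\varepsilon$ holds throughout the round. At its
end,
\[
 \underline f=\lambda^+-2\eta>f^*-\varepsilon-11\eta=f^*-\varepsilon-\delta.
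\]

It remains to count the trials. The rounds up to this one have $k<2N^*$,
and each contains at most $\lceil\log_2J\rceil$ tests. For $n=2$,
inequality (\ref{k2}) and Lemma~\ref{l2} bound a test by
$O(k\log^2\Lambda)$ trials. Summation over $k=1,2,4,\ldots$ gives the
first estimate.

For arbitrary $n$ and $k\le M$, inequality (\ref{k1}) implies
$\kappa\ge1/(4\sqrt{kM})$, so a test makes $O(n\sqrt{kM}\log\Lambda)$
trials. As $M\le(12\Lambda)^n$, summation gives the second estimate when
$N^*\le M/2$. When $N^*>M/2$, the total number of trials is at most
$M\le\sqrt{2N^*M}$ by Lemma~\ref{l2}. $\Box$

\medskip
Theorem~\ref{t1} concerns the lower bound. In practice local constants
are multiplied by a reliability parameter $r>1$, as in \cite{KPS}. If
the constants were valid before this multiplication, a good trial point
is obtained at no further cost.

\begin{corollary}\label{c1}
If in addition $f\in\F(L/r)$ with $r>1$, then the report described in
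Theorem~\ref{t1} satisfies
\[
 z^*-\underline f<\frac r{r-1}\,(\varepsilon+\delta).
\]
\end{corollary}

\noindent{\bf Proof.} Let $x^*$ be a global minimizer. Since
$F_S(x^*)\ge\underline f$, some $x\in S$ has
$\rho(x,x^*)\le f(x)-\underline f$. Then
$f(x)-f^*\le(f(x)-\underline f)/r$, that is,
$(1-1/r)(f(x)-\underline f)\le f^*-\underline f$. $\Box$

\medskip
The proofs of this section do not use the symmetry of $\rho$.
Theorem~\ref{t1} therefore remains true when (\ref{lip}) is replaced by
$f(x')-f(x'')\le\int_{[x',x'']}L(x,e)\,ds$, where $e$ is the direction
from $x'$ to $x''$ and $0\le L(x,e)\le\bar L$. Each edge of $\Gamma$
then has two lengths. This form includes local bounds on partial
derivatives and known monotonicity in some of the variables.

\section{Theoretical comparison}\label{sec:3}

We compare the new algorithm first with all possible methods and then
with diagonal ones. A competing method knows $L$, may execute trials
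anywhere in $D$, and may be randomized. The words ``on average'' refer
to its random choices and to an objective drawn uniformly from a finite
family. The first two results use the same counting argument.

\begin{lemma}\label{l3}
Let $H$ be even, and let $f_{\bf j}\in\F(L)$ be indexed by
${\bf j}\in\{1,\ldots,H\}^K$. For $1\le\alpha\le K$ and $1\le i,j\le H$,
let the sets $U_{\alpha j}$ be pairwise disjoint, and let the sets
$V_{\alpha i}$ be pairwise disjoint. Suppose that
\begin{description}
\item {\rm(i)} $f_{\bf j}$ equals a fixed function $f_0$ outside
$\bigcup_\alpha U_{\alpha j_\alpha}$, and its restriction to
$U_{\alpha j_\alpha}$ depends only on $\alpha$ and $j_\alpha$;
\item {\rm(ii)} every set $S$ with $\varphi(S)\ge\lambda$ for
$f_{\bf j}$ meets, for each $\alpha$, either $U_{\alpha j_\alpha}$ or
all the sets $V_{\alpha1},\ldots,V_{\alpha H}$.
\end{description}
Then any method needs on average at least $KH/8$ trials to obtain
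$\varphi(S)\ge\lambda$.
\end{lemma}

\noindent{\bf Proof.} Fix the random choices of the method, an index
$\alpha$, and all entries of ${\bf j}$ except $j_\alpha$. Run the method
on the function in which $f_0$ is restored on $U_{\alpha j_\alpha}$.
This function does not depend on $j_\alpha$. List the sets
$U_{\alpha j}$ in the order of their first visits.

For at least half of the values of $j_\alpha$, the set
$U_{\alpha j_\alpha}$ is not among the first $H/2$ of the list. The run
on $f_{\bf j}$ is the same as this run until it enters
$U_{\alpha j_\alpha}$. By (ii), for these values it must visit $H/2$ of
the sets $U_{\alpha j}$ or all the sets $V_{\alpha i}$. So on average at
least $H/4$ trials fall in sets with first index $\alpha$. Each trial is
counted for at most two values of $\alpha$. $\Box$

\medskip
From dimension three on, the square root in Theorem~\ref{t1} cannot be
improved. This remains so with any fixed reliability parameter and any
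fixed relaxation of the accuracy.

\begin{theorem}\label{t2}
For $n\ge3$, $r\ge1$ and $A\ge1$ there is $\gamma=\gamma(n,r,A)>0$ with
the following property. If $\Lambda>0$ and
$1/\gamma\le k\le\gamma\Lambda^n$, then there exist a cube $D$, a
piecewise constant field $L$, a number $\varepsilon\ge\Delta/\Lambda$
and a finite family of functions $f\in\F(L/r)$ with
$N^*(f,\varepsilon)\le k$, on which any method needs on average at least
$\gamma\sqrt{k\Lambda^n}$ trials to reach accuracy $A\varepsilon$.
\end{theorem}

\noindent{\bf Proof.} We build two families of networks on which $L=0$,
such that each network of one family passes close to every network of
the other.

\smallskip
\emph{Index sets.} Let $s\ge2$ be even and $H=s^n$. A \emph{block} is
the index set $\{0,\ldots,s^2-1\}^n$. Two indices are adjacent if they
differ by one in a single coordinate.

For even $n$, write an index as $(\nu',\nu'')$ with halves of equal
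length. The sets $\mathcal A_i$ are obtained by fixing $\nu''$, the sets
$\mathcal B_j$ by fixing $\nu'$, and $\mathcal C_j=\emptyset$.

For odd $n$, write an index as $(\nu',s\xi+\zeta,\nu'')$ with
$\nu',\nu''$ of equal length and $0\le\xi,\zeta<s$. The sets
$\mathcal A_i$ are obtained by fixing $(\xi,\nu'')$ and the sets
$\mathcal B_j$ by fixing $(\nu',\zeta)$. For $j=(\nu',\zeta)$, let
$\mathcal C_j$ be the line consisting of all indices with this $\nu'$
and with $\nu''=(\zeta,0,\ldots,0)$.

In both cases the $H$ sets $\mathcal A_i$ partition the block, as do the
$H$ sets $\mathcal B_j$. Every $\mathcal A_i$ is connected and meets
every $\mathcal B_j$, and the $\mathcal C_j$ are pairwise disjoint.
Either $\mathcal B_j$ is connected, or the line $\mathcal C_j$ meets
each of its components.

Take $K=w^n$ translated blocks, where $w\ge1$ is an integer, and number
them by $\alpha$. The index $\nu$ corresponds to the cell
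$16\nu+[0,16]^n$, and these cells fill $D=[0,16ws^2]^n$.

\smallskip
\emph{Networks.} For an index set $\mathcal A$ and an interval
$I\subset[1,13]$, let $T(\mathcal A,I)$ be the union of the cubes
$16\nu+I^n$, $\nu\in\mathcal A$, and of the convex hulls of pairs of
these cubes with adjacent indices. Two facts control the Euclidean
distance between $T(\mathcal A,I)$ and $T(\mathcal A',I')$.

First, it is at least $4$ if $\mathcal A\cap\mathcal A'=\emptyset$,
since disjoint boxes of indices are separated in some coordinate.

Second, it is at least the distance between $I+16\mathbb Z$ and
$I'+16\mathbb Z$. Indeed, a point of $T(\mathcal A,I)$ has at least
$n-1$ coordinates in $I+16\mathbb Z$, and for $n\ge3$ any two sets of
$n-1$ coordinates intersect.

In each block put $X_i=T(\mathcal A_i,[1,5])$. Let $Z_j$ be the union of
$T(\mathcal B_j,[8,9])$, of $T(\mathcal C_j,[12,13])$, and of the cubes
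\[
 16\nu+[8,13]^n\quad(\nu\in\mathcal B_j\cap\mathcal C_j),\qquad
 16\nu+[\tau_\nu,9]^n\quad(\nu\in\mathcal B_j).
\]
Here $\tau_\nu\in(5,8)$ is chosen, by continuity, so that the last cube
is at distance exactly $1$ from the network $X_i$ with
$\nu\in\mathcal A_i$. All networks are connected unions of boxes. By the
two facts, $X_i$ and $Z_j$ in the same block are at distance $1$, and
any other two distinct networks are at distance at least $3$.

\smallskip
\emph{The field.} Put $\theta=16\sqrt n$ and $\beta=\theta+1-1/(2r)$.
From each $X_{\alpha i}$ remove one open cube $16\nu+(2,4)^n$, called a
\emph{hole}, and denote its centre by $y_{\alpha i}$. From one of these
networks remove a second hole $W$, with centre $y_0$. The networks
remain connected. Set $L=0$ on the networks, $L=r\beta$ in $W$,
$L=\theta$ in the other holes, and $L=1$ elsewhere.

A passage from one network to a different one that meets no network on
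the way lies where $L=1$. Consequently
$\rho(X_{\alpha i},Z_{\alpha j})=1$, and any other two distinct networks
are at $\rho$-distance at least $2$. Also
$\rho(y_{\alpha i},X_{\alpha i})=\theta$. It follows that the sets
\[
 U_{\alpha j}=\{x:\rho(Z_{\alpha j},x)<1/2\}
\]
are pairwise disjoint, and so are the sets
\[
 V_{\alpha i}=\{x:\rho(x,y_{\alpha i})<\theta+1\}.
\]
Every point of block $\alpha$ outside $W$ is within $\rho$-distance
$\theta$ of some $X_{\alpha i}$, and hence within $\theta+1$ of every
$Z_{\alpha j}$.

\smallskip
\emph{The functions.} Define
\[
 f_{\bf j}(x)=\min\Bigl\{\beta+\frac1r\max_\alpha
 \bigl(\tfrac12-\rho(Z_{\alpha j_\alpha},x)\bigr)_+,\;\frac1r\rho(y_0,x)\Bigr\}.
\]
These functions belong to $\F(L/r)$ and have minimum $0$. Outside $W$
the first expression is the smaller one. Indeed, both expressions equal
$\beta$ on $\partial W$, and the second grows at the greatest possible
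rate with the $\rho$-distance from $\partial W$. Condition (i) of
Lemma~\ref{l3} holds with $f_0=\min\{\beta,\rho(y_0,\cdot)/r\}$.

Let $\varepsilon=1/(4rA)$. On $Z_{\alpha j_\alpha}$ we have
$f_{\bf j}=\theta+1$, so one trial on each of these $K$ networks gives
$F_S\ge0$ outside $W$. An $\varepsilon$-net of $W$ for $\rho$, of size
$C'=C'(n,r,A)$, gives $F_S\ge-\varepsilon$ in $W$. Thus
$N^*(f_{\bf j},\varepsilon)\le K+C'$.

Suppose now that $\varphi(S)\ge-A\varepsilon=-1/(4r)$. For each
$(\alpha,i)$ there is $x\in S$ with
\[
 \rho(x,y_{\alpha i})\le f_{\bf j}(x)+1/(4r).
\]
This point cannot lie in $U_{\alpha'j_{\alpha'}}$ with
$\alpha'\ne\alpha$, since then the left side would be at least
$\theta+3/2$ and the right side at most $\theta+5/4$. If it does not lie
in $U_{\alpha j_\alpha}$ either, then $f_{\bf j}(x)\le\beta$, and hence
$x\in V_{\alpha i}$. So condition (ii) holds, and any method needs on
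average at least $KH/8=(ws)^n/8$ trials.

Finally, $\Delta/\varepsilon=C''ws^2$ with $C''=C''(n,r,A)$. Take
$w=\lfloor(k/2)^{1/n}\rfloor$, and let $s$ be the largest even number
with $C''ws^2\le\Lambda$. If $\gamma$ is small enough, then $w\ge1$,
$s\ge2$, $K+C'\le k$ and $(ws)^n/8\ge\gamma\sqrt{k\Lambda^n}$. $\Box$

\medskip
In the plane, networks cannot pass each other without crossing. A
logarithmic number of them can still be made to cross at geometrically
separated scales, and this rules out a constant factor such as that of
\cite{HJL}.

\begin{theorem}\label{t3}
Let $n=2$. There is an absolute constant $\gamma>0$ such that, for
arbitrarily large values of $\Lambda=\Delta/\delta$, there exist a
square $D$, a piecewise constant field $L$ and a finite family of
functions $f\in\F(L)$ with $N^*(f,0)\le2$, on which any method needs on
average at least $\gamma\log\Lambda$ trials to reach accuracy $\delta$.
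\end{theorem}

\noindent{\bf Proof.} Let $H$ be even and $m=2H$. Tile $D=[0,2m-1]^2$ by
unit squares. The square with lower left corner $(2i-2,2j-2)$ is the
\emph{junction} $(i,j)$, $1\le i,j\le m$. The squares between two
neighbouring junctions are \emph{channels}, and the others are
\emph{walls}. Put
\[
 \omega_{ij}=4^{\,j-i-m}\le1/4,\qquad
 \delta=\min_{i,j}\omega_{ij}=4^{1-2m}.
\]
Set $L=0$ on junctions and $L=3$ on walls. Set $L=1+\frac34\omega_{ij}$
on the channel from $(i,j)$ to $(i+1,j)$, and $L=1+3\omega_{ij}$ on the
channel from $(i,j)$ to $(i,j+1)$. The channel constants are less than
$2$.

Suppose that values are assigned to the junctions so that neighbours
differ by at most the constant of their channel. They then extend to a
function of $\F(L)$ that is constant on junctions, linear on channels
and bilinear on walls. We use three kinds of assignment.
\begin{description}
\item -- The function $f_0$ has the value $-i-j$ at $(i,j)$.
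\item -- For even $j$, the function $f_j$ is obtained from $f_0$ by
adding $\omega_{ij}$ at each junction of row $j$.
\item -- For even $i$, the function $g_i$ is obtained from $f_0$ by
subtracting $\omega_{ij}$ at each junction of column $i$.
\end{description}
All are allowed, because $\omega_{i+1,j}=\omega_{ij}/4$ and
$\omega_{i,j+1}=4\omega_{ij}$. Moreover, $f_j$ decreases along row $j$
by exactly the channel constants, and so does $g_i$ along column $i$.

In the junction $(1,1)$, and in each junction $(i,m)$ with $i$ even,
make a concentric open square hole of side $1/2$. Give $L$ a constant
value in each hole so that its centre is at $\rho$-distance $d_1$,
respectively $d_i$, from its boundary, where
\[
 d_1=10m-2-2\delta,\qquad d_i=10m+g_i(i,m).
\]
Inside the first hole, subtract the $\rho$-distance to its boundary from
all the functions above. Inside the hole of column $i$, do so for $g_i$
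only. All the functions remain in $\F(L)$. Each $f_j$ has minimum
$f^*=-10m+2\delta$, while $g_i$ takes the value $-10m$.

For $f_j$, execute two trials, in the junctions $(1,1)$ and $(1,j)$
outside the holes. The first gives $F_S\ge f^*$ in the first hole. It
also gives $F_S\ge-4m-3>f^*$ outside all holes, since such points are
within $\rho$-distance $4m+1$ of it. From the second trial, go along row
$j$ and then along column $i$. In the hole of that column we obtain
\[
 F_S\ge f_j(i,j)-g_i(i,j)+g_i(i,m)-d_i=2\omega_{ij}-10m\ge f^*.
\]
Hence $N^*(f_j,0)\le2$.

The sets $U_j=\{f_j\ne f_0\}$ lie in disjoint horizontal strips, and the
sets $V_i=\{g_i\ne f_0\}$ lie in disjoint vertical strips. If $S$ misses
both $U_j$ and $V_i$, then $f_j=g_i$ on $S$, and therefore
$\varphi(S)\le-10m<f^*-\delta$. Lemma~\ref{l3} with $K=1$ gives $H/8$
trials on average. It remains to note that $\bar L\le40m$, so that
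$\log\Lambda=O(m)$. $\Box$

\medskip
The last example shows what is lost when a cell is described by a single
constant. It also shows that the factor in Corollary~\ref{c1} is exact.

\begin{theorem}\label{t4}
Let $n\ge2$, let $m$ be a positive integer, and let $D=[0,4m]^n$. Let
$L=1$ on the $m^n$ open cubes $4\nu+(1,3)^n$,
$\nu\in\{0,\ldots,m-1\}^n$, and $L=0$ elsewhere, so that
$\Delta=4m\sqrt n$.
\begin{description}
\item {\rm(a)} For $f\equiv0$ we have $N^*(f,1)=1$. Let $A>0$. A
diagonal method with any partition strategy, and with $K_i\ge L$ in the
interior of $D_i$, needs at least $(m/(2A))^n$ trials to obtain
$-R_i\ge f^*-A$ for all cells, where $R_i$ is from (\ref{diag}).
\item {\rm(b)} For $r\ge1$ there is a family of functions in $\F(L/r)$,
each of which admits two trials with $z^*-\varphi(S)\le1-1/r$, on which
any method needs on average at least $m^n/2$ trials to obtain
$z^*-\varphi(S)<1$.
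\end{description}
\end{theorem}

\noindent{\bf Proof.} Every point is within $\rho$-distance $1$ of the
origin, so one trial there gives $\varphi(S)=-1$ for $f\equiv0$. A cell
whose interior meets one of the cubes has $K_i\ge1$, and $R_i\le A$
forces its diagonal to be at most $2A$. The cubes have total volume
$(2m)^n$, so there are at least $(m/A)^n$ such cells. A trial point is a
vertex of at most $2^n$ of them. This proves (a).

For (b), choose one cube. Inside it let $f$ be $-1/r$ times the distance
to its boundary, and let $f=0$ elsewhere. Trials at the origin and at
the centre of this cube give $z^*=-1/r$ and $\varphi(S)\ge-1$. Until a
trial falls in the chosen cube, we have $z^*=0$ and $\varphi(S)\le-1$.
Finding a random one of $m^n$ cubes takes on average at least $m^n/2$
trials. $\Box$

\medskip
On the problem of part (a), with $\delta=1$, the new method reaches
accuracy $2$ after $O(\log^3m)$ trials in the plane and after
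$O(m^{n/2}\log^2m)$ trials in higher dimensions. Bisection, Partition
$2^n$ and every other diagonal strategy need order $m^n$ trials.

Part (b) shows that $r/(r-1)$ in Corollary~\ref{c1} cannot be replaced
by a smaller factor. It also shows that for $r=1$ only the lower bound,
and not a good trial point, can in general be obtained at the cost
stated in Theorem~\ref{t1}.

The results are collected in Table~\ref{tab1}. Two matters are not
settled here. The exact power of the logarithm in the plane lies between
one and three. Also, the new method has been analysed only in terms of
trials and has not been tested numerically; it is open whether its
guarantees can be kept without computations on the whole grid.

\begin{table}[h]
\caption{Worst-case numbers of trials for a known field of local
constants, up to factors depending on $n$}\label{tab1}
\begin{center}
\begin{tabular}{|l|c|l|}\hline
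Case & Sufficient (Theorem~\ref{t1}) & Necessary\\ \hline
$n=2$, any method & $N^*\log^3\Lambda$
 & $\log\Lambda$, with $N^*\le2$ (Theorem~\ref{t3})\\ \hline
$n\ge3$, any method & $\sqrt{N^*\Lambda^n}\,\log^2\Lambda$
 & $\sqrt{N^*\Lambda^n}$, for $\delta=\varepsilon$ (Theorem~\ref{t2})\\ \hline
$n\ge2$, diagonal methods & ---
 & $\Lambda^n$, with $N^*=1$ (Theorem~\ref{t4})\\ \hline
\end{tabular}
\end{center}
\end{table}

\end{document}
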